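# Limits of Planning with Time-Inconsistent Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Hutter proved that an agent whose discount function changes with age has a rational policy, namely a sub-game perfect equilibrium of the game between its successive selves. Their proof uses compactness, and we determine how far it can be made constructive. To every summable, possibly age-dependent, discount function we attach a number $\chi$ defined by linear inequalities. The smallest equilibrium error that deterministic planning with finite lookahead can guarantee lies between $\chi$ and $48\chi$. The same bounds hold for computable policies, provided the discount function is computable and the finite action sets may grow with time. When the discount depends only on delay, $\chi$ is within a constant factor of the distance to geometric discounting. If such a discount is not geometric, there is a polynomial-time deterministic environment with two actions in which no sufficiently accurate equilibrium plays a computable sequence of actions. For a horizon of two steps we find the threshold exactly.

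**Contents.** 1 Introduction · 2 Notation and Problem Setup · 3 Examples · 4 Theorems · 5 Sliding Discounting · 6 Discussion · A Technical Proofs · B Table of Notation

## 1 Introduction

Suppose an agent knows its environment and knows how it will discount rewards at every age. Can it work out what to do?

A time-consistent agent can. It searches until the remaining rewards are negligible and takes the best action found. This gives a computable $\epsilon$-optimal policy whenever the environment and the normalised discount weights are computable [LeH15, Corollary 13].

A time-inconsistent agent must allow for later selves who will not follow its plan. The standard advice, going back to Strotz [Str55], is to play a sub-game perfect equilibrium against them. Lattimore and Hutter [LH11, LH14] showed that one exists for arbitrary summable age-dependent discounting. They take a convergent subsequence of equilibria of truncated environments, which does not tell the agent where to truncate.

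The difficulty is that the first self cares about the choices of the next few, who care about the choices of the few after that. A distant reward may therefore decide the first action although the first self gives it no weight. This effect can be seen in [LH11, Example 19], where the equilibrium actions alternate forever.

We identify, up to a constant factor, the accuracy at which this effect becomes impossible to overcome. Throughout, discount vectors are summable and values are normalised to $[0,1]$.

1. For every discount matrix $\mathbf d$, finite lookahead can guarantee any error above $48\chi(\mathbf d)$ and no error below $\chi(\mathbf d)$. Here $\chi(\mathbf d)$ is the largest margin with which the selves can be made to play an infinite centipede game. For computable $\mathbf d$ and growing finite action sets, errors below $\chi(\mathbf d)$ are out of reach of all computable policies (Theorem 8).
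2. For sliding discounting, $\chi$ is comparable to the distance $\rho$ from geometric discounting (Theorem 11). In a single two-action environment, the play of every equilibrium with error below $\rho/96$ computes a complete consistent extension of Peano arithmetic (Theorem 13).
3. For weights $(1-\beta,\beta)$ on the present and next rewards, with $\beta$ rational, the threshold is exactly $\beta^2$ (Theorem 14).

The closest previous work is by Gan et al. [GHM+23], who point out that the existence proof gives no algorithm. They compute approximate equilibria in finite Markov decision processes when each self discounts geometrically and the rates converge, and show that the exact problem is EXPTIME-hard. We treat general environments and all summable discount matrices, and our condition is necessary as well as sufficient.

Incomputability is known for exact best responses in discounted repeated games [NZ96], and for equilibria of infinite games with discontinuous payoffs [CR92, LP15]. Here the payoffs are continuous and a fixed error is allowed. Our lower bounds use the unravelling of Rosenthal's centipede game [Ros81], which also appears in the study of present-biased agents [OR99, KOR16]. The main work is to show that centipedes are the only obstruction.

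Section 2 sets out the model and Section 3 gives examples. The characterisation is proved in Section 4. Section 5 strengthens it for sliding discounting, and Section 6 reviews the assumptions.

## 2 Notation and Problem Setup

At time $t=1,2,\dots$ the agent takes an action from a finite set $\mathcal A_t$ and receives an observation from a finite set $\mathcal O$. Let $\mathcal H_t$ be the set of histories of $t-1$ actions and observations. An *environment* $\mu$ specifies the action sets, rewards $r(h,a)\in[0,1]$ and probabilities $\mu(o\mid h,a)$. A *policy* maps histories to actions.

This is the model of [LH11], except that the action set may depend on time. Only Theorem 8(3) uses that freedom. When a construction offers fewer options than there are actions, the surplus actions duplicate an existing option.

The agent at time $k$, called *self $k$*, weights the reward at time $t$ by $d^k_t\ge0$. The vectors $d^k$ form the *discount matrix* $\mathbf d$.

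**Assumption 1.** Each $d^k$ is summable, and is normalised so that $d^k_t=0$ for $t<k$ and $\sum_t d^k_t=1$.

Normalising changes no preferences, and makes an error of $\epsilon$ mean the same thing to every self.

**Definition 2 (Expected Rewards).** For $h\in\mathcal H_t$, let $R^\pi(h)$ be the sequence of expected rewards when $\pi$ is followed from $h$, with zeros before time $t$. Define $R^\pi(h,a)$ in the same way, with the action at $h$ replaced by $a$.

**Definition 3 (Approximate Equilibrium).** For $\epsilon\ge0$, a policy $\pi$ is an *$\epsilon$-equilibrium* if
$$d^t\cdot R^\pi(h,a)\le d^t\cdot R^\pi(h)+\epsilon\qquad\text{for all } t,\ h\in\mathcal H_t,\ a\in\mathcal A_t.$$

Under Assumption 1 every environment has a $0$-equilibrium. This is [LH11, Theorem 18], whose compactness argument also applies to time-dependent finite action sets.

**Definition 4 (Planners and Computability).** A *planner* assigns a policy to every environment. It has *finite lookahead* if for each $\mu$ and $h$ there is an $N$ such that it takes the same action at $h$ in all environments that agree with $\mu$ before time $N$.

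An environment is *computable* if its rewards and probabilities are rational, and a program outputs them and the action sets. A discount matrix is *computable* if a program approximates its normalised entries to any requested precision.

For a sequence $u$, let $u_{\ge j}$ be $u$ with the entries before $j$ set to zero. Write $\mathbf 1$ for the all-ones sequence and put
$$B_k:=\{x: x_t=0\text{ for }t<k,\ \ |x_t|\le\tfrac12\text{ for all }t\}.$$

**Definition 5 (Centipede).** An *$m$-centipede* is an infinite sequence of times $k_1<k_2<\cdots$ and vectors $x^i\in B_{k_i}$ such that, for all $i$,
$$d^{k_i}\cdot x^i\ge m,\qquad d^{k_i}\cdot x^{i+1}\ge d^{k_i}\cdot x^i+m. \tag{1}$$
The *centipede number* $\chi(\mathbf d)$ is the supremum of the $m\ge0$ for which an $m$-centipede exists.

Think of $x^i$ as the stream of losses caused by taking an exit at time $k_i$. By (1), self $k_i$ would like nobody to exit, but would rather exit itself than let self $k_{i+1}$ do so.

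For non-negative summable $u,v$, the duality of $\ell_1$ and $\ell_\infty$ gives
$$\operatorname{dist}(u,v):=\min_{c\ge0}\|u-cv\|_1=\max\{u\cdot z:\|z\|_\infty\le1,\ v\cdot z=0\}. \tag{2}$$
Allowing $c<0$ would not change the minimum. We call a maximiser $z$ a *witness*. If $u$ and $v$ vanish before time $j$, we take $z$ to do so too.

**Lemma 6 (Disagreement).** *If $k_1<k_2<\cdots$ and $\operatorname{dist}(d^{k_i}_{\ge k_{i+1}},d^{k_{i+1}})\ge\delta$ for all $i$, then $\chi(\mathbf d)\ge\delta/6$.*

*Proof.* Note that $\delta\le1$. Let $z^1=0$ and let $z^{i+1}$ witness the $i$th distance. Then $x^i:=\frac\delta6\mathbf 1_{\ge k_i}+\frac13z^i$ lies in $B_{k_i}$. It satisfies $d^{k_i}\cdot x^i=\delta/6$ and $d^{k_i}\cdot x^{i+1}\ge\delta/3$. ∎

## 3 Examples

**Time-Consistent.** Here $d^k_{\ge j}=c\,d^j$ for some $c\in[0,1]$ whenever $k<j$. By (1), the numbers $d^{k_i}\cdot x^i$ increase by at least $m$ at each step. They are at most $1/2$, so $\chi=0$.

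**Episodic.** Suppose time is divided into finite episodes and each self cares only about its own episode. A centipede with $m>0$ can never leave an episode. Hence $\chi=0$, however strongly the selves disagree.

**Hyperbolic and Constant Horizon.** A matrix is *sliding* if $d^k_t=p_{t-k}$ for a fixed probability vector $p=(p_0,p_1,\dots)$. Theorem 11 shows that $\chi>0$ unless $p$ is geometric. This covers $p_s\propto(1+\kappa s)^{-\alpha}$ with $\alpha>1$, quasi-hyperbolic discounting with present bias, and every constant horizon of at least two steps.

**Geometric with a Changing Rate.** For the discounting studied in [GHM+23], the right condition is much weaker than convergence of the rates. The proof is in Appendix A.

**Proposition 7.** *Let $d^k_t=(1-\gamma_k)\gamma_k^{t-k}$ for $t\ge k$, with all $\gamma_k$ in a compact subset of $(0,1)$. Then $\chi(\mathbf d)=0$ if and only if, for every $L$ and $\eta>0$, there are infinitely many windows of $L$ consecutive times on which $\gamma_k$ varies by at most $\eta$.*

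## 4 Theorems

Our main result is that the centipede number determines the attainable accuracy up to an absolute constant.

**Theorem 8 (Characterisation).** *Let $\mathbf d$ satisfy Assumption 1.*

1. *If $\epsilon>48\chi(\mathbf d)$, some planner with finite lookahead returns an $\epsilon$-equilibrium in every environment. If $\mathbf d$ is computable, this policy can be computed from a program for the environment.*
2. *If $\epsilon<\chi(\mathbf d)$, every planner with finite lookahead fails to return an $\epsilon$-equilibrium in some deterministic environment with two actions.*
3. *If $\epsilon<\chi(\mathbf d)$ and $\mathbf d$ is computable, some computable deterministic environment, with time-dependent finite action sets, has no computable $\epsilon$-equilibrium.*

So for computable $\mathbf d$, the existence theorem has an effective version at every positive accuracy if and only if $\chi(\mathbf d)=0$. We prove the lower bounds first.

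*Proof of Theorem 8(2).* Take an $m$-centipede with $m>\epsilon$. The environment pays $1/2$ at each step until the agent exits. The agent may exit at any time $k_i$, and then receives $\frac12-x^i_t$ at every $t\ge k_i$.

Fix a history at time $k_1$. The planner's action there is determined by the environment before some time $N$. Choose $n\ge2$ with $k_n\ge N$ and consider two modifications.

In the first, exits $n,n+1,\dots$ are removed. By backward induction and the first inequality of (1), no $\epsilon$-equilibrium ever exits. In the second, exit $n$ is compulsory. By the second inequality, every $\epsilon$-equilibrium exits at each of $k_{n-1},\dots,k_1$. The planner acts identically at time $k_1$ in the two environments, so it fails in one. ∎

For the other parts we simplify the matrix. Suppose $\tilde{\mathbf d}$ satisfies Assumption 1 and $\|\tilde d^k-d^k\|_1\le\tau$ for all $k$. An $\epsilon$-equilibrium for either matrix is an $(\epsilon+\tau)$-equilibrium for the other, and (1) gives $|\chi(\mathbf d)-\chi(\tilde{\mathbf d})|\le\tau$.

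The hypotheses on $\epsilon$ are strict, so **for the rest of this section we may assume that each $d^k$ is rational with finite support**. If $\mathbf d$ is computable, these vectors can be computed as finite lists. Let $M(k)>k$ be the first time from which $d^1,\dots,d^k$ all vanish.

*Proof of Theorem 8(3).* We are not given a computable centipede, so the environment will offer all candidates at once.

Choose a rational $m$ with $\epsilon<m<\chi(\mathbf d)$, and a centipede with a larger margin. Round its entries towards zero to multiples of $1/Q$, and set $x^i_t=0$ for $t\ge M(k_i)$. For a large enough integer $Q$ the result is an $m$-centipede.

Form a directed graph whose vertices are the pairs $(k,x)$ such that $x\in B_k$ has entries in $\frac1Q\mathbb Z$, vanishes from $M(k)$ on, and satisfies $d^k\cdot x\ge m$. There is an edge from $(k,x)$ to $(j,x')$ if
$$j>k\quad\text{and}\quad d^k\cdot x'\ge d^k\cdot x+m.$$
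This forces $j<M(k)$, so each vertex has a finite computable list of successors. The graph contains an infinite path.

Let $\varphi_e$ be the $e$th program. The agent starts in a waiting state with zero reward. At time $k-1$ it may leave this state by choosing some $e\le k$ and a *root* vertex $v$ with time $k$. Let $h_{e,v}$ be the resulting history.

At a vertex $(j,x)$ the agent may exit, receiving $\frac12-x_t$ for all $t\ge j$. Alternatively it may choose a successor, and receive $1/2$ until it arrives there. There is one exception. If the vertex is not the root and $\varphi_e(h_{e,v})$ halts within $j$ steps, the agent has no choice:

- if the output is an action that exits at the root, the agent receives $1/2$ forever;
- otherwise the agent is forced to exit.

This environment is computable.

Suppose $\varphi_e$ computes an $\epsilon$-equilibrium. Choose a root $v$ on the infinite path with time greater than $e+1$. Since $\varphi_e(h_{e,v})$ halts, the tree of vertices below the root is finite. Call a node of this tree *safe* if the policy earns $1/2$ forever from it.

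We claim that at each node the policy is either safe or exits immediately, and that a node offering a choice is safe exactly when one of its children is. Use backward induction at a node $(j,x)$. Relative to constant reward $1/2$, self $j$ loses $0$ by choosing a safe child, $d^j\cdot x\ge m$ by exiting, and at least $d^j\cdot x+m$ by choosing a child that exits. Since $\epsilon<m$, the claim follows.

If $\varphi_e$ exits at the root, the infinite path leads to a safe leaf, so the root is safe. If it does not exit at the root, there are no safe leaves, so the root exits. Both cases are contradictions. ∎

The upper bound is harder. We find the selves whose values can be substantially moved by events beyond a horizon $N$. The other selves commit to their actions in advance. The former cannot commit, so we coordinate them to limit the disturbance they pass backwards.

Fix a rational $m$ with $\chi(\mathbf d)<m\le1/16$, and a horizon $N$. Put $T_N:=B_N$, and for $k=N-1,\dots,1$ define
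$$s_k:=\max\{d^k\cdot x: x\in T_j,\ k<j\le N\},\qquad T_k:=\{x\in B_k: m\le d^k\cdot x\le s_k-m\}.$$
Thus $s_k$ is the largest loss with which a finite centipede ending at $N$ can threaten self $k$. Call $k<N$ *exposed* if $s_k\ge2m$, and *sheltered* otherwise. The set $T_k$ is non-empty exactly when $k$ is exposed.

For every exposed $j$,
$$x\in B_j\ \text{ and }\ d^j\cdot x\le s_j-m\quad\Longrightarrow\quad d^k\cdot x\le s_k\ \text{ for all }k<j. \tag{3}$$
Indeed, if $d^j\cdot x\ge m$ then $x\in T_j$. Otherwise move $x$ towards $\frac12\mathbf 1_{\ge j}$ until $d^j\cdot x=m$. The result lies in $T_j$, and $d^k\cdot x$ has not decreased.

**Lemma 9.** *Each time $k$ is sheltered for all sufficiently large $N$.*

*Proof.* Suppose $k$ is exposed for $N$. Start with $k_1=k$ and any $x^1\in T_k$. Repeatedly choose $k_{i+1}$ and $x^{i+1}\in T_{k_{i+1}}$ attaining $s_{k_i}$, until time $N$ is reached. This finite sequence satisfies (1). Also $k_{i+1}<M(k_i)$, because $s_{k_i}>0$.

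If this happens for infinitely many $N$, the lengths of the sequences tend to infinity, while each $k_i$ takes finitely many values. A diagonal subsequence converges coordinatewise to an $m$-centipede, contradicting $m>\chi(\mathbf d)$. ∎

Now scan the exposed times in increasing order and give each a *leader*. The first is its own leader. Suppose the current leader is $\ell$ and the next exposed time is $j$. If
$$\operatorname{dist}(d^j,d^\ell_{\ge j})\le4m,$$
then the leader of $j$ is $\ell$. Otherwise $j$ becomes the new leader, and leads itself.

For exposed $j$ with leader $\ell$, let $q^j=c\,d^\ell_{\ge j}$ be a multiple nearest to $d^j$, and put $\theta_j:=\|d^j-q^j\|_1$. Then $\theta_j\le4m<1$, so $c>0$. For leaders, $\theta_j=0$.

A policy $\pi$ *follows the leaders* if, at each history $h$ at an exposed time, it maximises $d^\ell\cdot R^\pi(h,a)$ over $a$, where $\ell$ is the leader of that time.

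**Lemma 10.** *Take two environments that agree before time $N$, with policies $\pi$ and $\sigma$ respectively. Suppose that each policy follows the leaders in its own environment, and that they agree at sheltered times. Let $\Delta(h):=R^\pi(h)-R^\sigma(h)$. Then*
$$|d^k\cdot\Delta(h)|\le24m\qquad\text{for all sheltered }k\text{ and }h\in\mathcal H_{k+1}.$$

*Proof.* Note that $\|\Delta(h)\|_\infty\le1$. For $t\le N$ put $F_t(u):=\max_{h\in\mathcal H_t}u\cdot\Delta(h)$.

At a sheltered time $t$ both policies take the same action $a$, so $\Delta(h)$ is an average of the vectors $\Delta(hao)$. Therefore
$$F_t(u)\le F_{t+1}(u)\quad\text{for every summable }u. \tag{4}$$
At an exposed time $t$ with leader $\ell$, let $a=\pi(h)$. Since $\sigma$ follows the leaders, $d^\ell\cdot\Delta(h)\le d^\ell\cdot(R^\pi(h,a)-R^\sigma(h,a))$. Therefore
$$F_t(d^\ell)\le F_{t+1}(d^\ell). \tag{5}$$

We show by backward induction that every exposed $j$ satisfies
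$$F_j(d^j)\le4s_j+3\theta_j. \tag{6}$$
Let $\ell$ be the leader of $j$. Let $\ell'$ be the first leader after $j$, or $N$ if there is none. By (4) and (5) there is an $h'\in\mathcal H_{\ell'}$ with $F_j(q^j)\le q^j\cdot\Delta(h')$.

If $\ell'=N$, put $z=0$. Otherwise $\ell'$ replaced $\ell$ as leader, so (2) gives a witness $z$, vanishing before $\ell'$, with $d^\ell\cdot z=0$ and $d^{\ell'}\cdot z>4m$. Define
$$x:=\tfrac14(\Delta(h')-z)\in B_{\ell'}.$$
In the first case $x\in T_N$. In the second, (6) at $\ell'$ gives $d^{\ell'}\cdot x\le s_{\ell'}-m$, so (3) applies. In both cases $d^j\cdot x\le s_j$. Since $q^j\cdot z=0$,
$$F_j(d^j)\le F_j(q^j)+\theta_j\le4q^j\cdot x+\theta_j\le4\left(s_j+\tfrac12\theta_j\right)+\theta_j,$$
which is (6).

Now let $k$ be sheltered. Let $j$ be the first exposed time after $k$, or $N$ if there is none. By (4), $F_{k+1}(d^k)\le d^k\cdot\Delta(h')$ for some $h'\in\mathcal H_j$. If $j=N$, then $\Delta(h')/2\in T_N$, so $d^k\cdot\Delta(h')\le2s_k<4m$. Otherwise put
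$$x:=\tfrac14\Delta(h')-4m\mathbf 1_{\ge j}\in B_j.$$
By (6), $d^j\cdot x\le s_j+3m-4m$. Hence $d^k\cdot x\le s_k$ by (3), and
$$d^k\cdot\Delta(h')\le4s_k+16m<24m.$$
Exchanging the two environments and policies bounds $-d^k\cdot\Delta(h)$. ∎

*Proof of Theorem 8(1).* Every policy is a $1$-equilibrium, so assume $\epsilon<1$. Choose a rational $m$ with $\chi(\mathbf d)<m\le\epsilon/48$.

Set $N_0=1$. By Lemma 9, choose $N_{n+1}>M(N_n)$ so that all times before $M(N_n)$ are sheltered for horizon $N_{n+1}$. *Phase $n$* consists of the times in $[N_{n-1},N_n)$, classified using horizon $N_n$. All times exposed for that horizon lie in phase $n$.

Given an environment, set its rewards to zero from $N_n$ on, and define a policy $\sigma_n$ there by backward induction. Sheltered selves maximise their own values and exposed selves follow the leaders. Ties are always broken in a fixed order. Define $\pi$ in the true environment as follows.

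- At sheltered times of phase $n$, it copies $\sigma_n$.
- At exposed times of phase $n$, taken in decreasing order, it follows the leaders.

The second rule is not circular. The leaders of phase $n$ give no weight to times from $M(N_n)$ on. The times in $[N_n,M(N_n))$ are sheltered in phase $n+1$, so the first rule already fixes their actions. In particular, the actions in phase $n$ depend only on the environment before $N_{n+1}$.

An exposed self $j$ maximises $q^j\cdot R^\pi(h,a)$, so it gains at most $\theta_j\le4m$ by deviating.

Let $k$ be sheltered in phase $n$. Redefine $\sigma_n$ to equal $\pi$ before $N_{n-1}$, which changes no expected rewards from later histories. Lemma 10 now gives
$$|d^k\cdot R^\pi(h,a)-d^k\cdot R^{\sigma_n}(h,a)|\le24m\qquad\text{for all }h\in\mathcal H_k,\ a\in\mathcal A_k.$$
The action $\pi(h)$ maximises $d^k\cdot R^{\sigma_n}(h,a)$. So self $k$ gains at most $48m\le\epsilon$ by deviating.

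Finally, the numbers $s_k$ and the distances defining the leaders are obtained from finite rational linear programs. If $\mathbf d$ is computable, each $N_n$ can therefore be found by search, and the rest is finite backward induction. ∎

## 5 Sliding Discounting

Let $d^k_t=p_{t-k}$. Strotz's theorem singles out geometric $p$ as the time-consistent case. We show that it is also the only case in which equilibria can always be approximated. Write $p^{(L)}_s:=p_{L+s}$ and define
$$\rho:=\inf_{c\ge0,\ \gamma\in[0,1)}\ \sum_{s\ge0}|p_s-c\gamma^s|,\qquad\delta:=\sup_{L\ge1}\operatorname{dist}(p^{(L)},p).$$
We count $\gamma=0$ as geometric, so $\rho=0$ exactly when $p$ is geometric.

**Theorem 11 (Sliding Threshold).** *A summable sliding matrix satisfies $\rho/36\le\chi\le\rho$. For every $\epsilon>\rho$, a search of fixed depth gives an $\epsilon$-equilibrium in every environment.*

We need a stability estimate for the memoryless property, proved in Appendix A. For classical estimates of this kind see [AV86].

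**Lemma 12.** $\rho\le6\delta$.

*Proof of Theorem 11.* Lemma 6 with $k_i=iL$ gives $\chi\ge\delta/6\ge\rho/36$.

Given $\epsilon>\rho$, choose $c$ and a rational $\gamma$ with $\epsilon':=\sum_s|p_s-c\gamma^s|<\epsilon$. Let $\pi$ use expectimax search of depth $n$ with weights $\gamma^s$. Under these weights each of its actions is within $\gamma^n/(1-\gamma)$ of optimal. Its value is therefore within $\gamma^n/(1-\gamma)^2$ of optimal at every history.

Under $p$, a deviation gains at most $\epsilon'+c\gamma^n/(1-\gamma)^2$, which is below $\epsilon$ for large $n$. Theorem 8(2) then gives $\chi\le\rho$. ∎

An agent only has to produce the actions it actually takes, so one might hope that incomputability is confined to histories that never occur. The next theorem rules this out. Call $f:\mathbb N\to\{0,1\}$ *diagonal* if $f(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ halts. No diagonal function is computable.

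**Theorem 13 (Incomputable Play).** *Let $\mathbf d$ be summable and sliding, not necessarily computable, and let $\epsilon<\rho/96$. There is a deterministic environment with two actions and finitely many rational reward values, computable in polynomial time, in which the action sequence played by any $\epsilon$-equilibrium computes a diagonal function.*

We use one centipede for each program. In a plain centipede the agent could pass forever, so we insert nodes that reverse the incentives and force it to move on.

*Proof.* By Lemma 12, choose a rational $m$ with $\epsilon<m<\delta/16\le1/16$. Choose $L$ with $\operatorname{dist}(p^{(L)},p)>16m$, and let $w$ be $3/16$ times a witness.

Let $\tau>0$ be small compared with $m-\epsilon$. We write $\approx$, $\lesssim$ and $\gtrsim$ for relations that hold up to an absolute constant times $\tau$. Choose $W=nL$ with $n\ge2$ and $\sum_{s\ge W}p_s\le\tau$. Set $w$ to zero from $W$ on, and round its entries towards zero to rationals within $\tau$. Let $u$ equal $m$ on $[0,W)$ and zero elsewhere. Then
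$$p\cdot u\approx m,\qquad p\cdot w\approx0,\qquad0\le p^{(L)}\cdot u\le m,\qquad p^{(L)}\cdot w\gtrsim3m. \tag{7}$$

*The environment.* There are consecutive stages, one for each program $e$. A stage is a corridor paying $1/2$ per step, with nodes $i=0,1,\dots$ spaced $L$ steps apart. Node $i$ is a *gate* if $i$ is a positive multiple of $n$. Let $g(i)$ be the first gate after $i$, and let $u^i,w^i$ be $u,w$ shifted to start at the time of node $i$. Define
$$y^i:=\begin{cases}w^i-u^i&\text{if }i\text{ is a gate},\\ y^{g(i)}-w^i-u^i&\text{otherwise.}\end{cases}$$
Both $y^i$ and $y^{g(i)}$ have entries in $[-\frac12,\frac12]$, and both vanish outside the $2W$ steps starting at node $i$.

At node $i$ the agent may pass or exit. If it exits, it receives $\frac12+y^i_t$ for $2W$ steps and then begins the next stage.

At the first node $i\ge1$ for which $\varphi_e(e)$ halts within $i$ steps, the environment decides instead. It imposes either an exit or a *forced pass*, which pays $\frac12+y^{g(i)}_t$ for $2W$ steps before the next stage. We specify the choice below.

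*Values.* Later stages have weight at most $\tau$ for a self at a node of the current stage. Up to this error, we may identify an outcome with its vector $y$. Fix a node $i$, let $V(y)$ be the discounted sum of $y$ for its self, and put $b:=V(y^{g(i)})$. Then
$$V(y^i)\approx b-m. \tag{8}$$
If $i$ is not a gate, this is immediate from (7). If it is, then $V(y^i)\approx-m$, and $b\approx0$ because $g(i)$ is $W$ steps away.

Of the two vectors $y^{i+1}$ and $y^{g(i+1)}$, one equals $y^{g(i)}$ and the other has value $\lesssim b-2m$:

- If $i+1$ is not a gate, then $g(i+1)=g(i)$ and $V(y^{i+1})=b-p^{(L)}\cdot(w+u)\lesssim b-3m$.
- If $i+1$ is a gate, then $g(i)=i+1$ and $b=p^{(L)}\cdot(w-u)\gtrsim2m$, while $V(y^{g(i+1)})\approx0$.

*Halting stages.* Work backwards from the imposed decision. Suppose the outcome from node $i+1$ is $y^{i+1}$ if it exits and $y^{g(i+1)}$ if it passes. By (8) and the two cases above, an $\epsilon$-equilibrium passes at $i$ if this outcome is $y^{g(i)}$, and exits otherwise. So the same description holds at $i$.

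Thus the decision at $i$ is opposite to that at $i+1$ when $i+1$ is a gate, and the same otherwise. By counting gates, the environment chooses the imposed decision so that node $0$ exits exactly when $\varphi_e(e)=0$.

*Other stages.* If the play passed forever, every self in the corridor would obtain $V=0$. A self just before a gate could obtain $V\approx b-m\gtrsim m$ by exiting. So the play of an $\epsilon$-equilibrium leaves every stage.

Put $f(e)=1$ if the play exits at node $0$ of stage $e$, and $f(e)=0$ otherwise. This function is diagonal and is computable from the play. The environment uses only the finite data $L,n,u,w$ and simulations no longer than the history, so it runs in polynomial time. ∎

Three standard facts put this in context [JS72, DH10]. An oracle computes a diagonal function exactly when it computes a complete consistent extension of Peano arithmetic. Such oracles form a set of measure zero. Each of them computes a member of every non-empty effectively closed subset of $\{0,1\}^{\mathbb N}$.

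By the second fact, a randomised algorithm produces the play of an $\epsilon$-equilibrium in our environment with probability zero. By the third, the degree of incomputability is optimal for computable $\mathbf d$. Violations of Definition 3 can then be enumerated, so the exact equilibria of a computable two-action environment form a non-empty effectively closed set.

For two-step discounting the threshold can be found exactly.

**Theorem 14 (Exact Threshold).** *Let $p=(1-\beta,\beta,0,\dots)$ with $\beta\in(0,1)$ rational. A search of depth three gives a $\beta^2$-equilibrium in every environment. Some computable deterministic environment with two actions has no computable $\epsilon$-equilibrium for any $\epsilon<\beta^2$.*

In particular, for the constant horizon $H=2$ used as the running example in [LH11], the threshold is $1/4$.

*Proof.* Let $r^*(h):=\max_a r(h,a)$. At odd times, choose an action maximising
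$$(1-\beta)r(h,a)+\beta\sum_o\mu(o\mid h,a)\,r^*(hao). \tag{9}$$
This determines the true values of all actions at even times. At an even time, take a fixed action with reward $r^*(h)$, unless another is better by more than $\beta^2$. In that case take a best action.

Even selves have error at most $\beta^2$. If one switches to $a$, then $(1-\beta)(r^*(h)-r(h,a))<\beta-\beta^2$. So its reward always lies in $[r^*(h)-\beta,\,r^*(h)]$. Hence (9) overestimates each true value by an amount in $[0,\beta^2]$, and odd selves also have error at most $\beta^2$.

For the lower bound, take actions $\{0,1\}$, put $a_0=0$, and pay
$$r_t=\beta a_t+(1-\beta)(1-a_{t-1}).$$
The value to self $t$ is $\beta^2a_{t+1}$ plus a term depending only on $a_{t-1}$.

Let $h_e=0^e1$. If $\varphi_e(h_e)$ halts, choose a label $\bar a(h_e)\in\{0,1\}$ different from its output. Label the extensions of $h_e$ by setting $\bar a(ha)=1$ if $a=\bar a(h)$, and $\bar a(ha)=0$ otherwise. Let $N$ be the first time later than both the time of $h_e$ and the halting time. At each extension $h\in\mathcal H_N$, calculate $r_N$ with $\bar a(h)$ in place of $a_N$. The resulting environment is computable.

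If $\epsilon<\beta^2$, backward induction from time $N-1$ forces an $\epsilon$-equilibrium to play $\bar a(h)$ at each labelled history before $N$. It therefore differs from $\varphi_e$ at $h_e$. ∎

## 6 Discussion

**Summary.** The existence theorem of [LH11] can be made constructive down to an error of order $\chi(\mathbf d)$, and no further. An agent whose discounting changes with age can be very inconsistent and still have $\chi=0$. For sliding discounting this is impossible, so geometric discounting is the only kind for which finite lookahead achieves every positive accuracy. Rounding or truncating geometric weights raises the threshold by at most the $\ell_1$ error introduced.

**Assumptions.** We end with the limits of the results.

1. Summability is used throughout. Hyperbolic discounting with exponent one is not covered.
2. Policies are deterministic, as in [LH11]. We have not determined the threshold for stochastic policies.
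3. Theorem 8(3) lets the action sets grow. Two actions suffice for the lookahead bound and, with a worse constant, for sliding matrices. We do not know whether they suffice for incomputability with every computable matrix having $\chi>0$.
4. The planner of Theorem 8(1) need not be efficient, and the constants $48$, $36$ and $96$ have not been optimised.

## A Technical Proofs

*Proof of Proposition 7.* Let $G(\gamma):=((1-\gamma)\gamma^s)_{s\ge0}$. This map is uniformly continuous into $\ell_1$ on the given compact set. For $j>k$, the vector $d^k_{\ge j}$ is $\gamma_k^{j-k}G(\gamma_k)$, shifted to start at $j$.

Suppose the windows exist, and take an $m$-centipede with $m>0$. By (1), $\gamma_{k_i}^{k_{i+1}-k_i}\ge4m$, so the gaps $k_{i+1}-k_i$ are bounded. Put $v_i:=d^{k_i}\cdot x^i\in[m,\frac12]$. If $k_i$ and $k_{i+1}$ lie in a window with small enough $\eta$, then
$$v_i+m\le d^{k_i}\cdot x^{i+1}\le v_{i+1}+m/2.$$
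Thus $v_i$ increases by at least $m/2$ at each step. This is impossible in a sufficiently long window after $k_1$.

Conversely, suppose the condition fails for some $L$ and $\eta$. For every large $k$ there is then a $j\in(k,k+L)$ with $|\gamma_j-\gamma_k|\ge\eta/2$. By compactness,
$$\operatorname{dist}(d^k_{\ge j},d^j)=\gamma_k^{j-k}\operatorname{dist}(G(\gamma_k),G(\gamma_j))$$
is bounded below by a positive constant. Iterating $k\mapsto j$ and applying Lemma 6 gives $\chi>0$. ∎

*Proof of Lemma 12.* Let $c_L\ge0$ attain $\operatorname{dist}(p^{(L)},p)$, with $c_0=1$. Comparison with $c=0$ gives $c_L\le2\|p^{(L)}\|_1\to0$. The function
$$A(\lambda):=(1-\lambda)\sum_{L\ge0}\lambda^Lc_L$$
is therefore continuous on $[0,1)$, equals $1$ at zero, and tends to $0$ as $\lambda\to1$. Choose $\lambda$ with $A(\lambda)=1/2$. Since $A(\lambda)\ge1-\lambda$, we have $\lambda\ge1/2$.

Put $f:=(1-\lambda)\sum_L\lambda^Lp^{(L)}$ and $\xi:=f-p/2$. Then $\|\xi\|_1\le\delta$. Substituting $p=2(f-\xi)$ into the identity $f_s=(1-\lambda)p_s+\lambda f_{s+1}$ gives
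$$f_{s+1}=\gamma f_s+2(1-\gamma)\xi_s,\qquad\gamma:=2-1/\lambda\in[0,1).$$
Solving the recurrence and summing yields $\sum_s|f_s-f_0\gamma^s|\le2\|\xi\|_1\le2\delta$. Hence
$$\sum_s|p_s-2f_0\gamma^s|\le4\delta+2\delta=6\delta.\qquad∎$$

## B Table of Notation

| Symbol | Description |
|---|---|
| $\mathbf d,\ d^k$ | Discount matrix, and normalised discount vector of self $k$ |
| $\mathcal H_t$ | Histories at which self $t$ acts |
| $R^\pi(h),\ R^\pi(h,a)$ | Expected reward sequences |
| $B_k$ | Sequences bounded by $1/2$ that vanish before $k$ |
| $\chi,\ m$ | Centipede number, and margin of a centipede |
| $\operatorname{dist}(u,v)$ | $\ell_1$ distance from $u$ to the multiples of $v$ |
| $M(k)$ | First time from which $d^1,\dots,d^k$ vanish |
| $s_k,\ T_k$ | Largest threat to self $k$, and losses it can be made to accept |
| $q^j,\ \theta_j$ | Leader's rescaled vector, and its distance from $d^j$ |
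| $p,\ p^{(L)}$ | Sliding weights, and their shift by $L$ |
| $\rho$ | Distance from $p$ to geometric discounting |
| $\delta$ | Largest disagreement between two sliding selves |
| $\varphi_e$ | The $e$th program |
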